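\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{frontmatter}

\title{Distribution-free bounds for systems with several types of components: Decidability and undecidability}
\author{Claude}
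\date{Autonomous unpublished manuscript}

\begin{abstract}
The signature of a system with continuous i.i.d.\ lifetimes does not depend on their distribution. We ask which statements hold for all distributions when the lifetimes are independent, absolutely continuous, and identically distributed within each of $r$ types, the number of components being arbitrary. For $r=2$ we show, using a recent algorithm for $1$-periods, that one can decide the validity of rational bounds on the probability signature and of stochastic precedence between two semicoherent systems on the same components. For $r=3$ we prove that this precedence problem is undecidable. We also prove undecidability for linear inequalities in the relative quality function when $r=5$, and for a lower bound on one coordinate of the probability signature when $r=6$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A \emph{semicoherent system} on the components $[n]=\{1,\ldots,n\}$ is given by a nondecreasing function $\phi\colon 2^{[n]}\to\{0,1\}$ with $\phi(\varnothing)=0$ and $\phi([n])=1$, whose argument is the set of working components. We write $T_\phi$ for the lifetime of the system, $X_1,\ldots,X_n$ for the lifetimes of the components, and $X_{k:n}$ for the $k$th smallest of them.

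For continuous i.i.d.\ lifetimes, the probabilities $p_k=\Pr(T_\phi=X_{k:n})$ form the \emph{signature} of Samaniego \cite{Sam85}. They depend on $\phi$ alone, and Boland \cite{Bol01} showed how to compute them by counting. Marichal and Mathonet \cite{MarMat11} proved that, for any absolutely continuous joint distribution,
\begin{equation}\label{eq:MM}
p_k=\sum_{|S|=n-k+1}q(S)\,\phi(S)-\sum_{|S|=n-k}q(S)\,\phi(S).
\end{equation}
Here $q$ is the \emph{relative quality function}: $q(S)$ is the probability that $S$ is at some time the set of working components. Its values on the sets of any given size add up to one. The tuple $(p_1,\ldots,p_n)$ is now called the \emph{probability signature}.

Signatures are useful mainly because they allow designs to be compared without knowledge of the lifetime distribution \cite{Sam07}. Formula (\ref{eq:MM}) raises the question of how much of this survives when the components differ. The standard model for that situation \cite{CooCoo12} divides the components into $r$ \emph{types}. The lifetimes are independent, and those of type $i$ have a common absolutely continuous c.d.f.\ $F_i$ with $F_i(0)=0$. We use this model throughout, and we call an inequality \emph{valid} if it holds for all $F_1,\ldots,F_r$. We consider three problems. In each of them, $n$ and the types of the components are part of the input.
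\begin{enumerate}
\item[(P)] Given two semicoherent systems $\phi,\psi$ on the same components, is $\Pr(T_\phi<T_\psi)\ge\Pr(T_\psi<T_\phi)$ valid?
\item[(Q)] Given $c\colon 2^{[n]}\to\Q$, is $\sum_S c(S)\,q(S)\ge 0$ valid?
\item[(S)] Given a semicoherent system, $k\in[n]$, and $c\in\Q$, is $p_k\ge c$ valid?
\end{enumerate}
The relation in (P) is \emph{stochastic precedence} \cite{BolSinCuk04}.

The two extreme cases are finite problems. With one type, all failure orders are equally likely. When every component has its own type, any fixed failure order can be given probability one, so it suffices to inspect these orders. In the latter case the possible laws of the failure order form a semialgebraic set \cite{Bab26}, whose dimension is known \cite{Tur26}. For the intermediate case, comparisons have been developed mostly for the usual stochastic order (see Samaniego and Navarro \cite{SamNav16}). Validity of that order is a polynomial inequality on $[0,1]^r$, and so is decidable for every $r$. We know of no earlier decision procedure or impossibility result for (P), (Q), or (S) with a fixed $r\ge 2$.

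In this paper we show that all three problems are decidable for two types (Theorem~\ref{thm:two}). The last step of the procedure uses an algorithm from a preprint of Sert\"oz, Ouaknine, and Worrell \cite{SOW25}. We then prove that (P) is undecidable for three types (Theorem~\ref{thm:three}), which determines its threshold exactly. Finally, we prove that (Q) is undecidable for five types (Theorem~\ref{thm:five}) and (S) for six types (Theorem~\ref{thm:six}). Thus no algorithm can recognize all the distribution-free consequences of (\ref{eq:MM}), even for independent lifetimes.

Our negative results are reductions from Hilbert's tenth problem \cite{Mat93}. The idea of forcing discrete quantities to appear in the extremal cases of a continuous inequality is due, for graph densities, to Hatami and Norine \cite{HatNor11}. Their argument multiplies densities freely. The probabilities studied here are single line integrals, which are not closed under products, and we use a different construction.

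We denote by $n_i$ the number of components of type $i$ and by $\partial_i$ the derivative with respect to $x_i$, and we set $\N=\{0,1,\ldots\}$. A \emph{state} is a set of working components. A \emph{monotone path} is a continuous curve, defined on a compact interval, whose coordinates are nondecreasing.

\section{Explicit expressions}

The distributions define a monotone path $\gamma(t)=(F_1(t),\ldots,F_r(t))$, $t\in[0,\infty]$, from $\mathbf{0}$ to $\one$. Conversely, any monotone path from $\mathbf{0}$ to $\one$ becomes Lipschitz when it is parametrized by the sum of its coordinates, so it comes from absolutely continuous distributions.

Let $j$ be a component of type $i$. A condition on the states of the other components holds at time $t$ with probability $\mu(\gamma(t))$, for some polynomial $\mu$ with integer coefficients. By independence,
\begin{equation}\label{eq:edge}
\Pr(\mbox{the condition holds when $j$ fails})=\int_\gamma\mu\dd x_i .
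\end{equation}
Summing over $j$, we see that $q(S)$, $p_k$, and $\Pr(T_\phi<T_\psi)$ are integrals along $\gamma$ of computable polynomial $1$-forms. For $q(S)$, this is the integral formula of \cite{MarMat11}, which we need in the following form. Set
$$
\Theta_i=n_i-x_i\partial_i,\qquad \omega_H=\sum_{i=1}^r\Theta_iH\dd x_i,\qquad \cL(H)=\int_\gamma\omega_H .
$$
For a state $S$ with $s_i$ components of type $i$, set $\mu_S=\prod_i x_i^{n_i-s_i}(1-x_i)^{s_i}$.

\begin{lemma}\label{lem:line}
For $S\neq\varnothing$ we have $q(S)=\cL(\mu_S)$, and the coefficients of $\omega_{\mu_S}$ are nonnegative on $[0,1]^r$. If $H$ is a rational polynomial of degree at most $n_i$ in each $x_i$ and $H(\one)=0$, then $\cL(H)=\sum_Sc(S)\,q(S)$ for computable rationals $c(S)$ that depend only on $(s_1,\ldots,s_r)$.
\end{lemma}

\begin{proof}
We have $\Theta_i\mu_S=s_i\mu_S/(1-x_i)$. By (\ref{eq:edge}), the integral of this polynomial against $\mathrm{d}x_i$ is the probability that $S$ is visited and then left through a failure of type $i$. For the last assertion, expand $H=\sum_Sc(S)\mu_S$ using the Bernstein basis, and note that $c(\varnothing)=H(\one)=0$.
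\end{proof}

\section{Two types of components}

With two types we have to minimize an integral over monotone functions. For analytic control problems in the plane, finiteness of the number of optimal arcs goes back to Sussmann \cite{Sus87}. We need a computable bound and give a direct proof. All semialgebraic sets below are defined over the real algebraic numbers, and we use the standard algorithms for them \cite{BPR06}.

\begin{lemma}\label{lem:pieces}
Given $A\in\Q[x,y]$, one can compute an integer $b$ and a finite list of continuous semialgebraic functions with the following property. Among the nondecreasing functions $g\colon[0,1]\to[0,1]$, some minimizer of $\int_0^1A(x,g(x))\dd x$ has at most $b$ pieces, each of which is constant or is a restriction of a function in the list.
\end{lemma}

\begin{proof}
We may assume $A_y\not\equiv 0$. By Helly's selection theorem, there is a minimizer $g$ whose integral $\int g$ is least among all minimizers. For $0<x<1$ it has the following properties.
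\begin{enumerate}
\item[(i)] Both $g(x-)$ and $g(x+)$ minimize $A(x,\cdot)$ on $[g(x-),g(x+)]$.
\item[(ii)] If $g$ is continuous at $x$ and $A_y(x,g(x))\neq 0$, then $g$ is constant near $x$.
\end{enumerate}
For (i), replace $g$ by an intermediate value on a short interval to the left or to the right of $x$. For (ii), replace $g$ on a small neighborhood of $x$ by its infimum or its supremum there.

Define the semialgebraic function
$$
\tau(x,y)=\max\{y'\in[y,1] : A(x,\cdot)\ge A(x,y)\mbox{ on }[y,y']\}.
$$
By (i), $g(x+)\le\tau(x,g(x-))$. Also, $y\le y'\le\tau(x,y)$ implies $\tau(x,y')\le\tau(x,y)$. For a function $\nu$, write $\bar\nu(t)=\tau(t,\nu(t))$.

Compute a cylindrical decomposition of the square such that, on each open cell, $\tau$ is $C^1$ and $A_y,\tau_x,\tau_y$ have constant signs. In particular, $A_y\neq0$ on open cells. Subdivide the base so that, over each open base interval and for each section $\nu$, both $\nu$ and $\bar\nu$ are continuous and monotone, and $\bar\nu$ either coincides with or avoids each section.

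We claim that at most one jump of $g$ starts in each cell lying over an open base interval. Suppose that jumps start at points $P=(x,g(x-))$ and $P'=(x',g(x'-))$ of the same cell, with $x<x'$. We shall find a continuous nondecreasing function $\nu$, with graph starting at $P$, such that
\begin{equation}\label{eq:trap}
\nu<g\le\bar\nu\qquad\mbox{on some interval }(x,x+\eps).
\end{equation}
Replacing $g$ by $\nu$ on this interval preserves monotonicity, does not increase the cost, and decreases $\int g$. This contradiction will prove the claim.

If the cell is a section, let $\nu$ be this section, which is nondecreasing since it passes through $P$ and $P'$. If the cell is open, let $\nu$ be affine with nonnegative slope. The first inequality in (\ref{eq:trap}) holds by continuity, and so does the second if $g(x+)<\tau(P)$. Assume therefore that $\tau(P)=g(x+)$. Then $\tau(P)<g(x'+)\le\tau(P')\le 1$.

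For a section, it follows that $\bar\nu$ is nondecreasing. In an open cell, $P$ and $P'$ are joined by a monotone path, because the lower and upper boundaries of the cell are monotone. Hence $\tau_x>0$ or $\tau_y>0$ on the cell, and we choose the slope of $\nu$ so that $\bar\nu$ increases near $x$. In both cases, for small $\eps$,
\begin{equation}\label{eq:noncrit}
A_y(t,y)\neq0\qquad\mbox{if $x<t<x+\eps$ and $\bar\nu(t)<y\le g(t+)$}.
\end{equation}
For a section, this holds because every section other than $\bar\nu$ avoids $(x,\tau(P))$. For an open cell, differentiating $A(x,\tau(x,y))=A(x,y)$ in $y$ gives $A_y(x,\tau(P))\neq0$.

Suppose that $g(t+)>\bar\nu(t)$ for some $t\in(x,x+\eps)$. Let $t_0$ be the largest $s\in[x,t]$ with $g(s-)\le\bar\nu(s)$. Since $g(t_0-)\ge\nu(t_0)$, we have
$$
g(t_0+)\le\tau(t_0,g(t_0-))\le\bar\nu(t_0),
$$
so $t_0<t$. By (\ref{eq:noncrit}), (i), and Rolle's theorem, $g$ has no jump in $(t_0,t]$. By (ii) it is constant there. Thus $g(t+)=g(t_0+)\le\bar\nu(t)$, which is absurd. This proves (\ref{eq:trap}) and the claim.

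The number of jumps therefore has a computable bound. Cut $[0,1]$ at the jumps and at the ends of the base intervals. On each resulting interval, $g$ is continuous, and it is locally constant off the sections. Since sections are monotone, a horizontal piece that lies between two consecutive sections and has both ends on them must join one to the other. It goes from the lower to the upper section only if the lower one decreases, and in the other direction only if the lower one increases. So each strip between sections is crossed at most once, which bounds the number of pieces.
\end{proof}

A \emph{$1$-period} is the integral of a rational differential on an algebraic curve along a chain, where the curve, the differential, and the endpoints are defined over $\overline{\Q}$. The main theorem of \cite{SOW25}, which builds on \cite{HubWus22}, gives an algorithm that computes all $\overline{\Q}$-linear relations among finitely many given $1$-periods.

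\begin{theorem}\label{thm:two}
For two types, the minimum over all distributions of the integral along $\gamma$ of a rational polynomial $1$-form is the least element of a computable finite list of sums of real $1$-periods. Consequently, {\rm (P)}, {\rm (Q)}, and {\rm (S)} are decidable for $r=2$.
\end{theorem}

\begin{proof}
After subtracting an exact form, whose integral is a rational constant, we may assume that the form is $A\dd x$. Monotone paths are the completed graphs of nondecreasing functions, so Lemma~\ref{lem:pieces} applies.

Fix one of the finitely many possible sequences of kinds of pieces. The admissible break points and constant values form a semialgebraic set. The cost is a $C^1$ function of these parameters, and its partial derivatives are semialgebraic. Decompose the parameter set into smooth cells. On each cell, the critical set of the restricted cost is semialgebraic. The cost is constant on each connected component of this set, since any two points of a component are joined by a piecewise $C^1$ path. Compute an algebraic point in every component. The minimizer of Lemma~\ref{lem:pieces} is critical in its cell, so the minimum is the least of the costs at these points.

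Each such cost is a sum of integrals of algebraic functions between algebraic limits. By \cite{SOW25} we can decide whether it equals a given rational number. If it does not, numerical approximation determines the sign of the difference.
\end{proof}

\section{Three types of components}

We begin by putting Hilbert's tenth problem in a one-dimensional form. An \emph{instance} consists of an odd integer $D\ge3$ and a nonconstant monic polynomial $h\in\Z[w]$ whose real roots are all at least $1$. Let $M$ be the set of finite sums of these real roots, with repetitions and the empty sum allowed. The instance is \emph{solvable} if $v=2u^D$ for some $u,v\in1+M$.

\begin{lemma}\label{lem:H10}
It is undecidable whether an instance is solvable.
\end{lemma}

\begin{proof}
It is undecidable whether an integer polynomial $P=\sum_\alpha c_\alpha\xi^\alpha$ in variables $\xi_1,\ldots,\xi_m$ has a zero in $\N^m$ \cite{Mat93}. Replacing each variable by a sum of four squares, we may assume that $P$ has no linear terms. We may also assume $c_0\neq0$. Choose an odd $D\ge\max(3,\deg P)$, and define positive integers $b_\alpha$ by
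$$
2\Big(1+\sum_i\xi_it_i\Big)^D-1=\sum_{|\alpha|\le D}b_\alpha\,\xi^\alpha t^\alpha .
$$
Let $\mathcal{M}$ be the additive monoid of the polynomials $\sum_{|\alpha|\le D}y_\alpha t^\alpha$ with $y_\alpha\in\N$ and $\sum_\alpha c_\alpha y_\alpha/b_\alpha=0$. It has a computable finite set of nonzero generators \cite[\S16.4]{Sch86}.

Its elements of degree at most one are exactly the polynomials $f=\sum_i\xi_it_i$ with $\xi\in\N^m$. For these, $2(1+f)^D-1\in\mathcal{M}$ means $P(\xi)=0$. If $\deg f\ge2$, then $2(1+f)^D-1$ has degree greater than $D$. Hence $P$ has a zero in $\N^m$ if and only if $1+f'=2(1+f)^D$ for some $f,f'\in\mathcal{M}$.

Choose a prime $d>(D^2+1)^m$, let $\theta=2^{1/d}$, and substitute $t_i=\theta^{(D^2+1)^{i-1}}$. This substitution is injective on integer polynomials of degree at most $D^2$. The generators of $\mathcal{M}$ become algebraic integers $\sigma\ge1$. Each $\sigma$ is rational or generates $\Q(\theta)$, so it has no other real conjugate. Let $h$ be the product of their minimal polynomials. Then $M$ is the image of $\mathcal{M}$, and the result follows.
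\end{proof}

Given an instance, put $e=\deg h$ and define the polynomials
$$
G=(xz)^e\,h\Big(\frac1z-\frac1x\Big),\qquad B=2x+z^D,\qquad \lambda=\frac{z(x-y)(y-z)}{64}.
$$
Note that $|\lambda|\le1/2$ on $[-2,2]^3$. For a monotone path $\gamma$ in $[-2,2]^3$ from $\bfa$ to $\bfb$, set
\begin{gather*}
\Pi=(y-z)^2\dd x+G^2B^2\dd y+(x-y)^2\dd z,\\
\cE(\gamma)=\int_\gamma\Pi+|\bfa+\one|^2+|\bfb-\one|^2 .
\end{gather*}
The first and last terms of $\Pi$ force a path of small cost to resemble a staircase. The middle term makes its steps add or subtract roots of $h$, and a step across the origin tests the equation $v=2u^D$. The next proposition makes this quantitative.

\begin{proposition}\label{prop:gap}
From an instance one can compute an integer $\kappa$ such that the following hold.
\begin{enumerate}
\item[(a)] If the instance is solvable, there is a monotone path with $\cE(\gamma)=0$ that contains a segment parallel to the $y$-axis on whose interior $G\lambda\neq0$.
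\item[(b)] If it is not solvable, then $|\lambda|^\kappa\le B^2+\cE(\gamma)$ at every point of every monotone path $\gamma$ in $[-2,2]^3$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $v=2u^D$. Take sequences $1=u_0<\cdots<u_i=u$ and $1=v_0<\cdots<v_j=v$ whose increments are real roots of $h$. For any two consecutive terms $s<t$ of
$$
-1/u_0,\ldots,-1/u_i,\,1/v_j,\ldots,1/v_0,
$$
follow the segments $(s,s,s)\to(t,s,s)\to(t,t,s)\to(t,t,t)$. While $y$ moves we have $G=0$, except when $s<0<t$. In that case $B=0$, and $G\neq0$ because $1/s-1/t<0$.

(b) Suppose that at a point $(x^*,y^*,z^*)$ of $\gamma$ we have $B^2+\cE(\gamma)<\rho^\kappa$, where $\rho=|\lambda|\in(0,1/2]$. Put $\delta=\rho^{\kappa/3}$ and $\eta=\rho^D$. Below, $c$ and $C$ denote positive constants computable from $h$ and $D$. We call a quantity \emph{negligible} if its absolute value is at most $C\delta^c\rho^{-C}$. Since $\rho\le1/2$, a computable choice of $\kappa$ makes such a quantity smaller than any prescribed $c'\rho^{C'}$. We make finitely many requirements of this kind.

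The endpoints of $\gamma$ are within $\delta/2$ of $-\one$ and $\one$. The definition of $\lambda$ gives $|z^*|\ge4\rho$ and $|x^*-y^*|,|y^*-z^*|\ge8\rho$. Since $|B|<\delta$ at this point, $x^*$ and $z^*$ have opposite signs and absolute values at least $\eta$.

\emph{Step 1.} Call a point $(x_0,y_0,z_0)$ of $\gamma$ \emph{separated} if $y_0$ is at distance at least $2\delta$ from both $x_0$ and $z_0$. Its \emph{span} is the interval $[s,t]$ with endpoints $x_0$ and $z_0$. Consider the maximal arc through this point on which $y$ stays at distance at least $2\delta$ from $x_0$ and $z_0$. On this arc,
\begin{equation}\label{eq:rigid}
|x-x_0|+|z-z_0|<\delta .
\end{equation}
Otherwise the left side would vary between $0$ and $\delta$ along a subarc where $|x-y|,|y-z|\ge\delta$, and we would have $\int\Pi\ge\delta^3$. It follows that $|y-z|>\delta$ on the arc, so the arc contains neither endpoint of $\gamma$. Hence $s<y_0<t$, and (\ref{eq:rigid}) holds at all points of $\gamma$ with $y\in[s+2\delta,t-2\delta]$.

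\emph{Step 2.} Call a point of $\gamma$ \emph{good} if $|GB|<\delta$. Since $\int\Pi<\delta^3$, every interval of length $\delta$ in $[-1+\delta,1-\delta]$ contains the $y$-coordinate of a good point.

Suppose that, at a good point, $x$ and $z$ have the same sign and absolute values at least $\eta/2$. Then $|B|\ge\eta$, so $h(1/z-1/x)$ is negligible. Thus $1/z-1/x$ is at a negligible distance from a root of $h$, which must be real. In particular $z<x$, and
\begin{equation}\label{eq:step}
1/z-1/x-\sigma\quad\mbox{is negligible for some real root $\sigma\ge1$ of $h$.}
\end{equation}

\emph{Step 3.} We show that every interval $[w,w+25\delta]$ contained in $[-1+\delta,1-\delta]\setminus(-\eta,\eta)$ contains the $y$-coordinate of a good separated point. Take good points with $y\in[w+6j\delta,w+(6j+1)\delta]$ for $j=0,\ldots,4$. By (\ref{eq:step}), none of them has both $x$ and $z$ within $26\delta$ of $y$.

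If none is separated, then at each of them one of $x,z$ is within $2\delta$ of $y$, while the other is more than $26\delta$ above or below $y$. There are four such patterns, so two of the points share a pattern. Between these two points the near coordinate increases by at least $\delta$. By monotonicity, the far coordinate stays at distance at least $\delta$ from $y$. This gives $\int\Pi\ge\delta^3$, a contradiction.

\emph{Step 4.} The point $(x^*,y^*,z^*)$ is separated, and its span $[s_0,t_0]$ contains $[-\eta,\eta]$. Suppose we have a separated point with span $[s_j,t_j]$, where $\eta\le t_j\le1-27\delta$. Step~3, applied to $[t_j+\delta,t_j+26\delta]$, gives a good separated point whose span satisfies $s_{j+1}\le t_j+24\delta$ and $t_{j+1}\ge t_j+3\delta$.

If $s_{j+1}\le t_j-4\delta$, then Step~1 applies to both spans at a point with $y=t_j-2\delta$. It gives $|t_{j+1}-t_j|<2\delta$, which is false. Hence $|s_{j+1}-t_j|\le24\delta$. By (\ref{eq:step}), the number $1/t_j-1/t_{j+1}$ differs negligibly from a real root of $h$.

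The process stops after at most $2/\eta$ steps, at some $t_j$ within $27\delta$ of $1$. So $1/t_0$ differs negligibly from $1$ plus a sum of at most $2/\eta$ real roots. Proceeding to the left in the same way, we get the same conclusion for $1/|s_0|$.

\emph{Step 5.} Let $u,v\in1+M$ be the numbers just found that approximate $1/|z^*|$ and $1/|x^*|$, respectively. As $\big|\,2|x^*|-|z^*|^D\big|<\delta$, the number $v-2u^D$ is negligible. It is nonzero because the instance is not solvable. It is also an algebraic integer of degree at most $e!$, whose conjugates have modulus at most $C\eta^{-D}$. Its norm is a nonzero integer, so $|v-2u^D|\ge(C\eta^{-D})^{-e!}$. For large $\kappa$ this is a contradiction.
\end{proof}

It remains to express such an integral through monotone structure functions. We do so by placing arbitrary conditions on an antichain, a device familiar from slice functions in circuit complexity.

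\begin{theorem}\label{thm:three}
Problem {\rm (P)} is undecidable for three types.
\end{theorem}

\begin{proof}
A \emph{subcube} is a set of states obtained by prescribing, for some components, whether they work. Take a nonempty family of subcubes, none containing $\varnothing$ or $[n]$, such that states in different subcubes are incomparable. Give each subcube a sign. Let $\cA$ and $\cB$ be the unions of the positive and of the negative subcubes, and let $\mathcal{U}$ be the upward closure of $\cA\cup\cB$.

Since subcubes are order-convex, the indicators $\phi$ of $\mathcal{U}\setminus\cA$ and $\psi$ of $\mathcal{U}\setminus\cB$ are semicoherent. The events $T_\phi<T_\psi$ and $T_\psi<T_\phi$ say that $\cA$ and $\cB$, respectively, are visited. At most one subcube is visited, and hence
$$
\Delta:=\Pr(T_\phi<T_\psi)-\Pr(T_\psi<T_\phi)=\sum_{K}\pm\Pr(\mbox{subcube $K$ is visited}).
$$

Let $K$ be a subcube with probability polynomial $\mu$, and let $j$ be a component of type $i$ that $K$ leaves free. Let $K_1$ and $K_0$ be the halves of $K$ where $j$ works and has failed. Both halves are visited exactly when $j$ fails during a visit to $K$. By (\ref{eq:edge}),
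\begin{equation}\label{eq:triple}
\Pr(K_1\mbox{ visited})+\Pr(K_0\mbox{ visited})-\Pr(K\mbox{ visited})=\int_\gamma\mu\dd x_i .
\end{equation}

To ensure incomparability we attach labels. Take a block of $2a$ components of each type. For each ordering $(i,j,l)$ of the types, there are $\binom{2a}{a}$ states of the block in which all components of type $i$, half of type $j$, and none of type $l$ have failed. These are the \emph{labels of kind} $(i,j,l)$. All labels have $3a$ failures, so they are pairwise incomparable. Labels of the same kind are interchangeable by symmetry. The probability polynomials of the six kinds add up to
$$
W=\sum_{(i,j,l)}x_i^{2a}\,x_j^a(1-x_j)^a\,(1-x_l)^{2a}\ge\big(m(1-m)\big)^{3a},
$$
where $m$ is the median of $x_1,x_2,x_3$.

Put $(x,y,z)=2(x_1,x_2,x_3)-\one$. Then $\Pi$ is a finite sum of terms $\pm\bfx^\alpha\dd x_i$, with repetitions. The monomial $\bfx^\alpha$ is the probability that a prescribed set of further components has failed. By (\ref{eq:triple}), we can realize $\pm\int W\bfx^\alpha\dd x_i$ with three labels of each kind, one label for each subcube. Choose $a$ so large that $\int W\Pi$ is realized and one label of each kind is left over.

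Let $\ell$ be an integer to be chosen later. Take a second block of $2b$ components of type $2$, and refine the unused labels by the states of this block with exactly $b$ failures. For a large enough $b\ge6\ell$, the refined labels realize $-\int WG^2R\dd y$, where
$$
R=\big(x_2(1-x_2)\big)^b(64\lambda)^{2\ell},\qquad 0\le R\le\lambda^{2\ell}.
$$
We have obtained two systems for which
$$
\Delta=J-\int_\gamma WG^2R\dd y,\qquad J=\int_\gamma W\Pi,
$$
and $a$ does not depend on $\ell$. If the instance is solvable, the path of Proposition~\ref{prop:gap}(a) gives $\Delta<0$.

For the converse we first prove that, for every path,
\begin{equation}\label{eq:holder}
\Big(\int_\gamma\Pi\Big)^{3a+3}\le CJ .
\end{equation}
Here and below, constants are computable and independent of $\ell$. Since $\int_\gamma\Pi$ is bounded, it suffices to show that $J<\eps^3(\eps/2)^{3a}$ with $0<\eps\le1/4$ implies $\int_\gamma\Pi\le C\eps$.

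On the arc where $\eps\le m\le1-\eps$ we have $W\ge(\eps/2)^{3a}$, so the integral of $\Pi$ over this arc is less than $\eps^3$. At its first point we have $x_2\le3\eps$. Indeed, otherwise $\max(x_1,x_3)=\eps$ there, and the subarc on which $x_1+x_3$ next increases by $\eps$ would contribute at least $\eps^3$. Thus, on the preceding part of $\gamma$, both $x_2$ and one of $x_1,x_3$ stay below $3\eps$. Each term of $\Pi$ then contributes at most $C\eps$ on that part. The final part of $\gamma$ is treated symmetrically, and (\ref{eq:holder}) follows.

If the instance is not solvable, Proposition~\ref{prop:gap}(b) and (\ref{eq:holder}) give $|\lambda|^{\kappa(3a+3)}\le C(B^2+J)$ along $\gamma$. For $2\ell\ge\kappa(3a+3)$ we get $R\le C\,4^{-\ell}(B^2+J)$. Since $\int WG^2B^2\dd y\le J$, it follows that
$$
\int_\gamma WG^2R\dd y\le C\,4^{-\ell}J .
$$
Choose $\ell$ so that also $C\,4^{-\ell}\le1$. Then $\Delta\ge0$ is valid if and only if the instance is not solvable, and Lemma~\ref{lem:H10} completes the proof.
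\end{proof}

\section{Bounds on the probability signature}

The function $q$ does not record which component fails, and it only gives access to the forms $\omega_H$ of Lemma~\ref{lem:line}. Even modulo exact forms, these satisfy a differential constraint. We show that the construction above can nevertheless be carried out in a small box away from the diagonal.

\begin{lemma}\label{lem:local}
Given $L\in\Q[x,y,z]$, one can compute an integer $N\ge3$, a rational $\eps\in(0,1/8)$, and $H_0,V\in\Q[x_1,x_2,x_3]$ of degree less than $N$ with the following property. For $n_1=n_2=n_3=N$ and $(x_1,x_2,x_3)=(\frac34,\frac14,\frac34)+\eps(x,y,z)$, we have
$$
\omega_{H_0}+\mathrm{d}V=U_1(y-z)^2\dd x+L\dd y+U_3(x-y)^2\dd z,
$$
where $U_1,U_3$ are polynomials that are at least $1$ on $[-2,2]^3$.
\end{lemma}

\begin{proof}
Put $E_{ij}=\Theta_j\partial_i-\Theta_i\partial_j=N(\partial_i-\partial_j)+(x_i-x_j)\partial_i\partial_j$. We first show that a form $\sum_iP_i\dd x_i$ with $\deg P_i<N-1$ can be written as $\omega_{H_0}+\mathrm{d}V$, with $H_0,V$ of degree less than $N$, provided that
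\begin{equation}\label{eq:syz}
E_{23}P_1+E_{31}P_2+E_{12}P_3=0 .
\end{equation}
Let $\Gamma$ be the linear operator that multiplies $\bfx^\nu$ by $\prod_iN!/(N-\nu_i)!$. On polynomials of degree less than $N$, the operators $\Gamma$ and $\Theta_i$ are invertible, and $\partial_i\Gamma=\Theta_i\Gamma\partial_i$. Write $P_i=\Theta_i\Gamma f_i$. After cancelling $\Theta_1\Theta_2\Theta_3\Gamma$, equation (\ref{eq:syz}) becomes
$$
(\partial_2-\partial_3)(f_1-f_2)=(\partial_1-\partial_2)(f_2-f_3).
$$
By the Poincar\'e lemma, there is a polynomial $v$ of degree less than $N$ with $(\partial_1-\partial_2)v=f_1-f_2$ and $(\partial_2-\partial_3)v=f_2-f_3$. Then $f_i-\partial_iv$ is independent of $i$, and we take $H_0=\Gamma(f_i-\partial_iv)$ and $V=\Gamma v$.

Now put $\alpha=2(x_1-x_2)-1$ and $\beta=2(x_3-x_2)-1$, so that $\alpha=2\eps(x-y)$ and $\beta=2\eps(z-y)$. Direct differentiation gives
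\begin{equation}\label{eq:E}
\begin{split}
\tfrac12E_{12}(\alpha^i\beta^j)={}&i(2N-i+1)\alpha^{i-1}\beta^j+j(N-i)\alpha^i\beta^{j-1}\\
&-i(i-1)\alpha^{i-2}\beta^j-ij\,\alpha^{i-1}\beta^{j-1}.
\end{split}
\end{equation}
The operator $E_{32}=-E_{23}$ is obtained by exchanging $\alpha$ and $\beta$. We claim that every polynomial $F$ can be written as
\begin{equation}\label{eq:onto}
F=E_{12}(\alpha^2Z_3)+E_{23}(\beta^2Z_1),
\end{equation}
where the degrees of $Z_1,Z_3$ are bounded in terms of $\deg F$ alone, provided that $N$ is large in terms of $\deg F$.

First let $F\in\Q[\alpha,\beta]$ have degree at most $d$, where $d\ge3$. Work modulo the span of the polynomials (\ref{eq:E}) with $i\ge2$ and $i+j\le d+1$, together with their mirror images. By (\ref{eq:E}) and induction on the exponent of $\beta$, each monomial divisible by $\alpha$ is congruent to a polynomial of lower degree. The same holds for monomials divisible by $\beta$. So it suffices to show that $1$ is in the span.

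If it is not, some linear functional vanishes on the span and takes the value $1$ at $1$. By averaging, we may assume that its values $m_{ij}$ at $\alpha^i\beta^j$ satisfy $m_{ij}=m_{ji}$. The cases $(i,j)=(2,0),(3,0),(4,0),(2,1)$ of (\ref{eq:E}) give
$$
(N-1)m_{20}=m_{10}=\frac1{2N-1},\quad m_{30}=\frac{3\,m_{20}}{2N-3},\quad 2m_{11}=\frac{3N-2}{2N-1}\,m_{20}.
$$
Subtracting the case $(2,2)$ from the case $(3,1)$ gives $(N-3)m_{30}=m_{20}+2m_{11}$, that is,
$$
\frac{3(N-3)}{2N-3}=\frac{5N-3}{2N-1}.
$$
The left side is less than $3/2$ and the right side exceeds $2$, a contradiction.

For a general $F\in\Q[\alpha,\beta,x_2]$, the claim follows by induction on the degree in $x_2$. Indeed, for $f\in\Q[\alpha,\beta]$ we have
$$
E_{12}(x_2^jf)=x_2^jE_{12}f+jx_2^{j-1}\big((1+\alpha)\partial_\alpha f-Nf\big),
$$
and similarly for $E_{32}$.

We also need a particular solution of (\ref{eq:syz}). Let
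$$
f(\alpha,\beta)=\alpha^2(1+c_1\alpha+c_2\beta),\qquad c_1=\frac{2N-1}{3},\qquad c_2=-\frac{6(N-1)c_1}{N-2}.
$$
By (\ref{eq:E}), the polynomial $\frac12E_{12}f=-2+2c_2\big((2N-1)\alpha\beta-\alpha-\beta\big)$ is symmetric. Hence the form $\Omega=f(\beta,\alpha)\dd x_1+f(\alpha,\beta)\dd x_3$ satisfies (\ref{eq:syz}).

Choose $N$ large in terms of $\deg L$. Then choose $\eps$ so small that $1+c_1\alpha+c_2\beta$ and its mirror image are at least $1/2$ for $(x,y,z)\in[-2,2]^3$. Put $P_2=L/\eps$ and apply (\ref{eq:onto}) to $F=-E_{31}P_2$. The form $\beta^2Z_1\dd x_1+P_2\dd x_2+\alpha^2Z_3\dd x_3$ satisfies (\ref{eq:syz}). Adding a large multiple of $\Omega$ gives the required form.
\end{proof}

Two more types will mark the times at which the path enters and leaves the small box.

\begin{theorem}\label{thm:five}
Problem {\rm (Q)} is undecidable for five types.
\end{theorem}

\begin{proof}
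For an unsolvable instance and $2\ell\ge\kappa$, Proposition~\ref{prop:gap}(b) gives $\lambda^{2\ell}\le2^{\kappa-2\ell}(B^2+\cE(\gamma'))$ along every monotone path $\gamma'$ in $[-2,2]^3$. We can therefore compute $\ell$ such that, if the instance is not solvable,
\begin{equation}\label{eq:reward}
\int_{\gamma'}G^2\lambda^{2\ell}\dd y\le\cE(\gamma')
\end{equation}
for all these paths. Apply Lemma~\ref{lem:local} to $L=G^2(B^2-\lambda^{2\ell})$, and write $\omega_0=\omega_{H_0}+\mathrm{d}V$ and $\bfz=(x,y,z)$. Add two components of type $4$ and two of type $5$. For an integer $K\ge1$, put
\begin{align*}
H=x_4(1-x_5)H_0&+x_4(1-x_4)\big(2K|\bfz+\one|^2-H_0-2V\big)\\
&+x_5(1-x_5)\big(2K|\bfz-\one|^2-3H_0+2V\big).
\end{align*}
By Lemma~\ref{lem:line}, we can write $\cL(H)=\sum_Sc(S)\,q(S)$.

Call a path \emph{sharp} if each of $x_4,x_5$ moves from $0$ to $1$ while all other coordinates are constant. Let $\bfa$ and $\bfb$ be the values of $\bfz$ during the moves of $x_4$ and $x_5$. The operator $2-t\,\mathrm{d}/\mathrm{d}t$ maps $t$, $t(1-t)$, and $1-t$ to functions whose integrals over $[0,1]$ are $\frac12$, $\frac12$, and $\frac32$. So, if $x_4$ moves first and $\gamma'$ is the arc traced by $\bfz$ between the two moves, then
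\begin{equation}\label{eq:sharp}
\cL(H)=\int_{\gamma'}\omega_0+K\big(|\bfa+\one|^2+|\bfb-\one|^2\big).
\end{equation}
For either order of the moves, $\cL(H)$ differs from the last term of (\ref{eq:sharp}) by at most a computable constant independent of $K$. Choose $K$ larger than this constant.

If the instance is solvable, Proposition~\ref{prop:gap}(a) and (\ref{eq:sharp}) give a sharp path with $\cL(H)<0$. Suppose that it is not solvable. Then $\cL(H)\ge0$ on every sharp path. This follows from the choice of $K$ when $|\bfa+\one|\ge1$ or $|\bfb-\one|\ge1$. Otherwise $x_4$ moves first and $\gamma'$ lies in $[-2,2]^3$, so it follows from (\ref{eq:reward}), (\ref{eq:sharp}), and $U_1,U_3\ge1$.

Still assuming unsolvability, consider arbitrary distributions. Let $\pi$ be the probability that some component fails between the two components of type $4$, or between the two of type $5$. The number $\cL(H)$ is the expectation of the sum of $c(S)$ over the $n+1$ visited states. This sum depends only on the sequence of types in the failure order.

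Modify that order by moving, for each of types $4$ and $5$, the component with the larger index next to the one with the smaller index. This changes the sequence of types with probability at most $\pi$. Given the lifetimes of the two unmoved components, the modified sequence has the law associated with a sharp path. That path is obtained by replacing $F_4,F_5$ with unit jumps at these lifetimes and filling in the jumps. Consequently,
$$
\cL(H)\ge-2(n+1)\max_S|c(S)|\cdot\pi .
$$

Let $H_1=x_4(1-x_4)+x_5(1-x_5)$. By (\ref{eq:edge}), the quantity $2\cL(H_1)-2$ is the sum, over the two pairs, of the expected number of other components that fail between the members of the pair. It is thus at least $\pi$, and it vanishes on sharp paths. Therefore
$$
\cL(H)+4(n+1)\max_S|c(S)|\cdot\big(\cL(H_1)-q([n])\big)\ge0
$$
is valid if and only if the instance is not solvable. By Lemma~\ref{lem:line}, this is an inequality of the kind considered in (Q).
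\end{proof}

By (\ref{eq:MM}), a coordinate $p_k$ involves states of only two sizes, with coefficients in $\{0,\pm1\}$. A sixth type allows us to meet both restrictions.

\begin{theorem}\label{thm:six}
Problem {\rm (S)} is undecidable for six types.
\end{theorem}

\begin{proof}
Take an input of (Q) with five types on $[n]$. Since $\sum_{|S|=l}q(S)=1$ for every $l$, we can rewrite the inequality as $\sum_Sw(S)\,q(S)\le\theta$, where $\theta\in\Z$, $w(S)\in\N$, and $w(\varnothing)=w([n])=0$.

Add $m$ components of a sixth type, where $m$ is a large prime, and write $v=x_6$. We keep the notation $q$ and $\mu_S$ for the original components. Put
$$
k=n+\frac{m+3}{2},\qquad j_S=\frac{m+1}{2}+|S| .
$$
A state whose original part is $S$ has $k-1$ failures exactly when $j_S$ new components have failed. Let $\hat q(S,j)$ be the relative quality of any one state with original part $S$ and $j<m$ failed new components. By Lemma~\ref{lem:line},
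\begin{gather*}
\hat q(S,j)=\int_\gamma v^j(1-v)^{m-j}\,\omega_{\mu_S}+I(S,j),\\
I(S,j)=(m-j)\int_\gamma\mu_S\,v^j(1-v)^{m-j-1}\dd v\ge0 .
\end{gather*}
Define
\begin{align*}
\Lambda={}&\sum_Sw(S)\Big((2|S|+3)\,\hat q(S,j_S)-(2|S|+1)\,\hat q(S,j_S+1)\Big)\\
&-\frac1m\sum_{0<|S|<n}\binom{m}{j_S}I(S,j_S).
\end{align*}
For large $m$, every term $I(S,j)$ occurs in $\Lambda$ with a nonpositive coefficient. The form $w(S)\,\omega_{\mu_S}$ occurs with the weight
$$
v^{j_S}(1-v)^{m-j_S-1}\big((2|S|+3)(1-v)-(2|S|+1)v\big).
$$
This function is log-concave where it is positive on $[0,1]$, and its derivative vanishes at $v=1/2$. Its maximum is therefore $2^{1-m}$. Hence $\Lambda\le2^{1-m}\sum_Sw(S)\,q(S)$. Equality holds if $v$ first moves from $0$ to $1/2$, then stays fixed while the original path is traced, and finally moves to $1$. Taking suprema over all distributions, we get
\begin{equation}\label{eq:sup}
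\sup\Lambda=2^{1-m}\sup\sum_Sw(S)\,q(S).
\end{equation}

Let $Y_i$ be the number of original components that work after $i$ failures in all. Then
$$
\sum_{|S|=l}\binom{m}{j_S}I(S,j_S)=\Pr(Y_{k-1}=Y_k=l)=\Pr(Y_k\ge l)-\Pr(Y_{k-1}\ge l+1).
$$
Summing over $0<l<n$, we obtain
$$
\Lambda+\frac nm=\sum_S\big(a_S\,\hat q(S,j_S)+b_S\,\hat q(S,j_S+1)\big),
$$
where
\begin{align*}
a_S&=\frac{\max(|S|-1,0)}{m}\binom{m}{j_S}+(2|S|+3)\,w(S),\\
b_S&=\frac{\max(n-|S|,1)}{m}\binom{m}{j_S+1}-(2|S|+1)\,w(S).
\end{align*}
These numbers are integers because $m$ is prime. For large $m$, they satisfy $0\le a_S\le\binom{m-1}{j_S-1}$ and $0\le b_S\le\binom{m-1}{j_S+1}$.

Mark one new component. For each $S$, choose $a_S$ states with original part $S$ and $k-1$ failures in which the marked component has failed. Choose also $b_S$ states with original part $S$ and $k$ failures in which it works. Call the two resulting families $\cA$ and $\cB$. Let $\phi$ equal $1$ on $\cB$ and on the states outside $\cA$ with fewer than $k$ failures, and let it equal $0$ elsewhere. No member of $\cB$ is contained in a member of $\cA$, so $\phi$ is semicoherent. By (\ref{eq:MM}),
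$$
p_k=1-\frac nm-\Lambda .
$$
By (\ref{eq:sup}), the bound $p_k\ge1-n/m-2^{1-m}\theta$ is valid if and only if the original inequality is valid. The result follows from Theorem~\ref{thm:five}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(a)] The undecidability concerns exact bounds. For every $r$, the infima in (P), (Q), and (S) can be approximated to any prescribed accuracy by inspecting the monotone paths of a fine grid. In particular, every invalid inequality can be refuted by a finite computation.

\item[(b)] It follows that the valid inequalities in Theorems~\ref{thm:three}, \ref{thm:five}, and \ref{thm:six} are not recursively enumerable. Every correct family of sufficient conditions with mechanically checkable certificates must therefore miss some valid inequality.

\item[(c)] We have not determined the status of (Q) for three or four types, or of (S) for three, four, or five types. Theorem~\ref{thm:three} uses shared components, and we leave open the corresponding question for two systems with disjoint sets of components.
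\end{enumerate}
\end{remark}

\end{document}
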